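\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\op}{\mathcal{A}}

\begin{document}
\title{Lower Bounds for Exact Likelihoods in Phylogenetic Birth-And-Death Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A phylogenetic birth-and-death model assigns a probability to the sizes of a gene family in related genomes. Cs\H{u}r\"os and Mikl\'os compute this likelihood exactly in $O(M^2h+n)$ steps, for $M$ genes on a binary tree with $n$ nodes and height~$h$. Fast convolution saves nearly a factor of~$M$. Here we limit what more can be saved. For $C\log M\le h\le\sqrt M$, with $C$ a constant, we construct trees on which exact evaluation takes $\Omega(Mh^{\omega-2})$ real operations, where $\omega$ is the exponent of matrix multiplication. Thus no exact algorithm is nearly linear on all trees unless $\omega=2$. Under a real-RAM form of the 3-Orthogonal Vectors hypothesis, generating and running an arithmetic program takes $(Mh)^{1-o(1)}$ time for $h=M^\tau$, $0<\tau\le1/2$, which is tight. We also prove that the original $M^2h$ is optimal for algorithms that only add and multiply nonnegative numbers and accept arbitrary distributions for the gained genes.
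\end{abstract}

The model and the algorithm \textsc{ComputeConditionals} are described in~\cite{CM09}, which builds on~\cite{CM06}. The later algorithm of Cs\H{u}r\"os~\cite{C21} is simpler, and is also quadratic at each node. Generating functions for related models on a path are studied in~\cite{SWS}. We know of no earlier superlinear lower bound for this likelihood. Borrowed techniques are credited next to the theorems that use them.

\section{Introduction}
Let $T$ be a rooted binary tree with $n$ nodes, root $\rho$ and height~$h$. Every node~$x$ carries a random gene count~$\xi(x)$. Along an edge, each gene is lost at rate~$\mu$ and duplicated at rate~$\lambda$, and new genes arrive at rate~$\kappa$. The rates depend on the edge, so we may take all edge lengths to be~1. We consider two models from~\cite{CM09}. In the {\em gain-loss} model, $\lambda=0$ and $\xi(\rho)$ is Poisson. In the {\em gain-loss-duplication} model, all rates are positive and $\xi(\rho)$ is negative binomial.

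A {\em profile} $\Phi$ prescribes the counts at the leaves, and its likelihood~$L$ is the probability of these counts. Write $M_x$ for the sum of $\Phi$ over the subtree~$T_x$ rooted at~$x$, and $M=M_\rho$; we assume $M\ge2$. The {\em single-copy profile} has one gene at every leaf.

\textsc{ComputeConditionals} takes $O\bigl(\sum_x(M_x+1)^2\bigr)=O(M^2h+n)$ steps. We ask how far this bound can be lowered while the answer remains exact.

A {\em program} for a fixed tree and profile is a sequence of operations on the parameters and on real constants. An operation is one of $+,-,\times,\div$, or the evaluation of an analytic function of one variable, such as $\exp$ or~$\log$. The program is {\em arithmetic} if it uses only the first four. It needs to be defined and correct only on some nonempty open set of parameters. Lower bounds on program length therefore also cover algorithms that branch on comparisons. Indeed, a tested quantity either vanishes on the current open ball or has constant sign on a smaller one, so a single execution path serves an open set.

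\section{Generating functions}
A gene {\em survives} if it has a descendant at a leaf. We recall the following facts from \cite[Lemmas 2--4 and Theorem 6]{CM09}. A gene at the parent of~$y$ has no surviving offspring at~$y$ with some probability~$p_y$, and has $k\ge1$ of them with probability $(1-p_y)(1-q_y)q_y^{k-1}$. A gene at a node~$x$ with children $y,y'$ fails to survive with probability $D_x=p_yp_{y'}$.

Let $H_x(k)$ be the probability that exactly $k$ surviving genes at~$x$ stem from gains on the edge above~$x$. At the root, let $H_\rho$ be the distribution of the number of all surviving genes. In the gain-loss model, $q_x=0$ and $H_x$ is Poisson with some mean~$r_x$. In the other model, $H_x$ is negative binomial with parameters $\theta_x,q_x$, and we put $r_x=\theta_xq_x$.

We call $p_x,q_x,r_x$ the {\em survival parameters}. They are obtained from the rates and the root distribution by $O(n)$ operations. The formulas can be inverted at the same cost when $\lambda\ne\mu$ on every edge (see also \cite[Theorems 1 and 8]{C21}).

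Give each leaf $x$ a variable $z_x$. Let $F_x$ be the generating function for the leaf descendants of one surviving gene at~$x$. Then $F_x=z_x$ at a leaf, and at an inner node
\begin{equation}\label{eq:F}
F_x=\alpha_xE_y+\beta_xE_{y'}+\gamma_xE_yE_{y'},\qquad E_y=\frac{F_y}{1-q_yF_y}.
\end{equation}
Here, with $s_y=(1-p_y)(1-q_y)$,
\begin{equation}\label{eq:abc}
(\alpha_x,\beta_x,\gamma_x)=\frac{(s_yp_{y'},\ p_ys_{y'},\ s_ys_{y'})}{1-D_x}.
\end{equation}
Distinct genes evolve independently, so
\begin{equation}\label{eq:L}
L=[z^\Phi]\prod_x\sum_kH_x(k)F_x^k,
\end{equation}
where brackets denote a coefficient. The empty profile has probability $\prod_xH_x(0)$, which takes $O(n)$ operations. Dividing by it leaves the {\em reduced likelihood}
\begin{equation}\label{eq:R}
R=[z^\Phi]\exp\Bigl(\sum_xr_x\sum_{k\ge1}q_x^{k-1}F_x^k/k\Bigr).
\end{equation}
Equations \eqref{eq:F} and \eqref{eq:R} define $R$ as a polynomial in the {\em coordinates} $\alpha_x$, $\beta_x$, $\gamma_x$, $q_x$, $r_x$. In the gain-loss model, $q_x=0$ stays fixed. The next lemma allows us to treat the coordinates as independent variables.

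\begin{lemma}\label{lm:free}
There is a rational map from coordinates to survival parameters, computable by $O(n)$ arithmetic operations, that preserves~$R$. It is defined at the coordinates of every model, and there it returns the model's own survival parameters.
\end{lemma}

\section{Arithmetic complexity}
Our benchmark is a routine application of fast convolution.

\begin{theorem}\label{tm:upper}
The likelihood, and all conditional survival likelihoods of~\cite{CM09}, can be computed by $O(Mh\log M+n)$ operations. For~$R$, given the survival parameters, arithmetic operations suffice.
\end{theorem}

The first lower bound ties the remaining factor~$h$ to matrix multiplication. Let $\omega$ be the infimum of the exponents $e$ such that $k\times k$ matrices can be multiplied by $O(k^e)$ arithmetic operations.

\begin{theorem}\label{tm:omega}
There are constants $C,c>0$ with the following property. Whenever $C\log M\le h\le\sqrt M$, there is a binary tree with $M$ leaves and height at most~$h$ on which every program for the likelihood of the single-copy profile has at least $cMh^{\omega-2}$ operations. This holds in each of the two models.
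\end{theorem}

In particular, an exact algorithm with $(M+n)^{1+o(1)}$ operations on all trees would give $\omega=2$. Bringmann and Gorbachev~\cite{BG} quote recent announcements according to which $\omega=9/4$. We have not checked these, and no proof below uses them. If they are correct, Theorem~\ref{tm:omega} gives $\Omega(Mh^{1/4})$, and hence $\Omega(M^{9/8})$ at height~$\sqrt M$.

The proof uses Strassen's bound on cubic forms~\cite{Strassen}, and recovers a differential operator from its action on monomials, as van der Hoeven does~\cite{vdH}. Bostan, Chyzak and Le Roux~\cite{BCL} showed that multiplying two general differential operators is as hard as multiplying matrices. A phylogeny supplies only factors of a special form and returns a single number, so a different construction is needed.

A hypothesis closes the gap between Theorems \ref{tm:upper} and~\ref{tm:omega}. In {\em 3-Orthogonal Vectors} one is given three lists of $N$ vectors in $\{0,1\}^d$. The question is whether there are vectors $a,b,c$, one from each list, with $a_kb_kc_k=0$ for all~$k$. The hypothesis says that for no $\eta>0$ can the case $d\le N^\eta$ be solved in $O(N^{3-\eta})$ time; see~\cite{ABDN}. We need it for the {\em real RAM}, which has unit-cost real arithmetic and comparisons, can draw uniform random reals, and has no rounding operation. This form is at least as strong as the usual one for the word RAM. Several related hypotheses have recently been refuted~\cite{BG}, but we know of no refutation of this one. We state the result as a reduction.

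\begin{theorem}\label{tm:ov}
Fix $0<\tau\le1/2$, $\epsilon>0$, and either model. Suppose that for every binary tree with $M$ leaves and height at most $M^\tau$, a real RAM can list in $O(M^{1+\tau-\epsilon})$ time an arithmetic program that computes $R$ for the single-copy profile from the survival parameters. Then, for some $\eta>0$, a real RAM solves 3-Orthogonal Vectors with $d\le N^\eta$ in $O(N^{3-\eta})$ time, with probability~1.
\end{theorem}

Under the hypothesis, then, Theorem~\ref{tm:upper} has the optimal exponent for every such~$\tau$. The reduction uses spheres to make a solution unique, an idea of Behrend~\cite{Behrend}, and nested commutators, as in Barrington's theorem~\cite{Barrington}.

\section{Subtraction-free computation}
Fast convolution relies on cancellation. Once $p_x$ and $q_x$ are fixed, \textsc{ComputeConditionals} only adds and multiplies nonnegative numbers. Its recurrences also remain valid for arbitrary distributions~$H_x$. No algorithm with both properties has a better worst-case bound.

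Fix any values $0<p_x<1$ and $0\le q_x<1$, and regard \eqref{eq:L} as a polynomial in the independent variables $H_x(k)$, $0\le k\le M_x$. A {\em positive program} computes this polynomial using $+$, $\times$ and nonnegative constants. The constants may depend on $T$, $\Phi$, $p$ and $q$ in any way. Let $\varpi(N)$ be the number of partitions of~$N$ into three distinct positive parts. It is nondecreasing, positive for $N\ge6$, and asymptotic to $N^2/12$.

\begin{theorem}\label{tm:positive}
For any binary tree, any profile and any $N\ge6$, let $c_N$ be the number of nodes that have a grandchild~$y$ with $M_y\ge N$. Every positive program contains at least $c_N\varpi(N)$ products of two nonconstant values.
\end{theorem}

\begin{corollary}\label{cor:positive}
For $M\ge6$, every binary tree of height $h\ge2$ has a profile with $M$ genes for which positive programs need $\Omega(M^2h)$ operations. If no leaf is a child of the root, then \textsc{ComputeConditionals} is within a factor $O(\log M)$ of the shortest positive program for every profile.
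\end{corollary}

Schnorr~\cite{Schnorr} proved the quadratic bound for one convolution. Jerrum and Snir~\cite{JS} treated iterated cyclic convolution, and we borrow their passage to leading terms. The product that arises here is not cyclic, and we obtain its factor~$h$ from a rank argument.

\section{Mathematical proofs}
\begin{proof}[Proof of Lemma~\ref{lm:free}]
Use \eqref{eq:F} to compute the values $f_x,e_x$ of $F_x,E_x$ at $z=(1,\dots,1)$. Put
\[
\tilde q_x=q_xf_x,\quad \tilde r_x=r_xf_x,\quad
\tilde p_y=\frac{\beta_x}{\beta_x+\gamma_xe_y},\quad
\tilde p_{y'}=\frac{\alpha_x}{\alpha_x+\gamma_xe_{y'}}.
\]
Let $\tilde F_x=F_x/f_x$ and $G_x=E_x/e_x$, so that $G_x=(1-\tilde q_x)\tilde F_x/(1-\tilde q_x\tilde F_x)$. By \eqref{eq:F}, $\tilde F_x$ is a combination of $G_y$, $G_{y'}$ and $G_yG_{y'}$. Its coefficients sum to~1 and are in the ratio
\[
(1-\tilde p_y)\tilde p_{y'}:\tilde p_y(1-\tilde p_{y'}):(1-\tilde p_y)(1-\tilde p_{y'}).
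\]
Hence the $\tilde F_x$ are the functions given by \eqref{eq:F} and \eqref{eq:abc} for the new parameters. Since $r_xq_x^{k-1}F_x^k=\tilde r_x\tilde q_x^{k-1}\tilde F_x^k$, the value of $R$ is unchanged. For a model we have $f_x=1$ and $e_x=1/(1-q_x)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:upper}]
Let $L_x[m]$ be the probability of the profile in~$T_x$, given $m$ surviving genes at~$x$. At a leaf it is the indicator of $m=\Phi(x)$. For each child $y$ of an inner node~$x$, compute the following for indices up to~$M_x$:
\begin{align*}
U_y(j)&=\sum_kH_y(k)L_y[j+k],\\
V_y(s)&=\sum_{j\ge s}\binom{j-1}{s-1}(1-q_y)^sq_y^{j-s}U_y(j)\quad(s>0),\qquad V_y(0)=U_y(0),\\
W_y(i)&=\sum_s\binom is(1-p_y)^sp_y^{i-s}V_y(s).
\end{align*}
Then $W_y(i)$ is the probability of the profile in $T_y$ given $\xi(x)=i$. Therefore
\[
W_y(i)W_{y'}(i)=\sum_m\binom im(1-D_x)^mD_x^{i-m}L_x[m].
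\]
After scaling by factorials and powers, each of the four sums is a convolution. The last one is inverted by convolving with $(-D_x)^j/j!$. Node $x$ thus costs $O(1+M_x\log M)$, and $\sum_xM_x\le M(h+1)$. Finally, $L=\sum_kH_\rho(k)L_\rho[k]$. To obtain~$R$, use the ratios $H_x(k)/H_x(0)$, each of which follows from the preceding one by $O(1)$ arithmetic operations.
\end{proof}

Theorems \ref{tm:omega} and~\ref{tm:ov} rely on three lemmas that make a phylogeny apply operators to a polynomial. Take the single-copy profile and set all $q_x=0$. The other coordinates are arbitrary and need not come from a model. For a power series~$f$, let $\langle f\rangle_x$ be the coefficient of the product of the leaf variables of~$T_x$ in $f\cdot\exp\bigl(\sum_{y\in T_x}r_yF_y\bigr)$. The {\em polynomial of $T_x$} is
\[
g_x(Y)=\langle e^{YF_x}\rangle_x .
\]
Thus $R=g_\rho(0)$, and increasing $r_x$ by~1 replaces $g_x(Y)$ by $g_x(Y+1)$. Let $J$ be the linear operator with $JY^m=mY^m$. For $P=\sum_kP_kY^k$, put
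\[
\hat P(m)=\sum_kP_k\,m(m-1)\dotsm(m-k+1).
\]
The map $P\mapsto\hat P$ is a linear bijection that preserves degrees and fixes~1.

\begin{lemma}\label{lm:join}
A leaf $x$ has polynomial $Y+r_x$. Let $x$ be an inner node with $r_x=0$ whose children have polynomials $g$ and~$P$.
\begin{enumerate}
\item If $(\alpha_x,\beta_x,\gamma_x)=(1,1,0)$, then $g_x=Pg$.
\item If $(\alpha_x,\beta_x,\gamma_x)=(1,0,1)$, then $g_x=\hat P(J)g$.
\item If $(\alpha_x,\beta_x,\gamma_x)=(1,1,1)$, then $\hat g_x=\hat P\hat g$.
\end{enumerate}
\end{lemma}
\begin{proof}
The leaf case is immediate. In general, $[Y^m]g_x=\langle F_x^m\rangle_x/m!$, so $\hat g_x(m)=\langle(1+F_x)^m\rangle_x$. The two subtrees have disjoint variables, so coefficient extraction factors over them. The three cases now follow from $F_x=F_y+F_{y'}$, from $F_x=F_y(1+F_{y'})$, and from $1+F_x=(1+F_y)(1+F_{y'})$.
\end{proof}

Attaching a subtree as in case 1 or~2 applies an operator at the cost of one edge on the path to the root. Case~1 also lets us pad a tree without changing~$R$: we join it to a balanced tree with polynomial $(Y+1)^j$.

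By case~3, a balanced tree with $K\ge2$ leaves can have
\[
\hat g(m)=Z(m)=c\prod_{i=1}^K(m-\zeta_i)
\]
for any $c,\zeta_1,\dots,\zeta_K$. The factor $c$ comes from scaling one leaf variable, that is, the $r$ of that leaf and two coordinates of its parent. We call this tree a {\em $K$-filter}. Its {\em base point} is $\zeta_i=i$, $c=(-1)^K/K!$, where $(Z(0),\dots,Z(K))=(1,0,\dots,0)$.

Applying a $K$-filter to a balanced tree with polynomial $(1+Y)^K$ gives a {\em $K$-clade}. It has $2K$ leaves, height $O(\log K)$, and polynomial
\begin{equation}\label{eq:clade}
P=\sum_{m=0}^K\binom KmZ(m)Y^m .
\end{equation}
At the base point $P=1$, so the clade acts as the identity in cases 1 and~2.

\begin{lemma}\label{lm:clade}
\begin{enumerate}
\item The maps from $(c,\zeta)$ to $(Z(0),\dots,Z(K))$ and to $P$ have invertible differentials at the base point.
\item Let $P^*\in\mathbb Q[\delta][Y]$ have degree at most $K$ in~$Y$, with $P^*\equiv1\pmod\delta$. For any $e\ge1$, coordinates in $\mathbb Q[\delta]$ with $P\equiv P^*\pmod{\delta^e}$ can be found by $K(e\log K)^{O(1)}$ rational operations. The same holds with $\hat P$ in place of~$P$.
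\end{enumerate}
\end{lemma}
\begin{proof}
At the base point, $\partial Z(m)/\partial c$ is nonzero exactly for $m=0$. For $1\le m\le K$, the derivative $\partial Z(m)/\partial\zeta_i$ is nonzero exactly for $m=i$. Together with \eqref{eq:clade}, this proves part~1.

For part~2, interpolate a polynomial $Z$ of degree at most~$K$ from the values required by~\eqref{eq:clade}. Modulo~$\delta$ it is a nonzero multiple of $\prod_i(m-i)$. Its simple roots lift to $\mathbb Q[\delta]/(\delta^e)$ in at most $e$ rounds of Newton's iteration. Each round treats all roots at once by fast multipoint evaluation~\cite{GG}. The differences of the lifted roots are units, so $Z$ factors as required. If $\hat P$ is prescribed, first obtain $P$ from $\hat P(0),\dots,\hat P(K)$ by finite differences, which takes one convolution.
\end{proof}

Say that an operator $\op$ has {\em size} $(K,K')$ if
\[
\op Y^m=\sum_{0\le e<K}\op_e(m)Y^{m+e}\qquad(m\ge0)
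\]
with polynomials $\op_e$ of degree less than~$K'$. A single input polynomial reveals all of such an operator.

\begin{lemma}\label{lm:comb}
Let $K'\ge K$, $v=\sum_{0\le j<K'}Y^{jK}$, and $\Lambda(\op)=\sum_{0\le m,e<K}\Lambda_{m,e}\op_e(m)$. There are numbers $u_i$, $0\le i<KK'$, such that
\[
\Lambda(\op)=\sum_iu_i\,[Y^i]\op v
\]
for all $\op$ of size $(K,K')$. Each $u_{jK+e}$ is a linear function of the $\Lambda_{m,e}$ with the same~$e$. All of them can be found by $KK'(\log K')^{O(1)}$ operations.
\end{lemma}
\begin{proof}
We have $[Y^{jK+e}]\op v=\op_e(jK)$. Let $\ell_j$ be the Lagrange polynomials for the nodes $0,K,\dots,(K'-1)K$, and put $u_{jK+e}=\sum_m\Lambda_{m,e}\ell_j(m)$. For each~$e$, this map is the transpose of an interpolation followed by a multipoint evaluation. The cost follows from fast polynomial arithmetic~\cite{GG} and the transposition principle~\cite{BCS}.
\end{proof}

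The {\em rank} of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its {\em border rank} is at most~$r$ if it is a limit of complex forms of rank at most~$r$. This condition is defined by polynomial equations. Border rank is subadditive, and does not increase under linear substitutions in the arguments~\cite{BCS}. By Sch\"onhage's asymptotic sum inequality~\cite{Schonhage}, for $k\ge2$ the sum of $s$ copies of
\begin{equation}\label{eq:mm}
\sum_{0\le i,t,j<k}b_{it}a_{tj}c_{ij}
\end{equation}
in disjoint variables has border rank at least~$sk^\omega$. We also need a form of Strassen's argument~\cite{Strassen}.

\begin{lemma}\label{lm:cubic}
If a program with $S$ operations computes $f$ near a point, then the third derivative of~$f$ at that point has rank at most~$12S$.
\end{lemma}
\begin{proof}
Write each division as a reciprocal and a product, so there are at most $2S$ nonlinear steps. Expand all values in Taylor series. For a product step~$j$, let $\pi_j$ be the product of the linear parts of its operands. For a step with one operand, let $\pi_j$ be the square of that operand's linear part. By induction along the program, every quadratic part is a linear combination of the~$\pi_j$, and every cubic part is $\sum_j\pi_jl_j$ for some linear forms~$l_j$. The third derivative of each term $\pi_jl_j$ has rank at most~6.
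\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:omega}]
Suppose that a program computes $L$ with $S$ operations on a tree with $M$ leaves. Since $L$ depends on the gain rate of every terminal edge, $S\ge M/2$. Precede the program by the map of Lemma~\ref{lm:free} and the conversion to rates, and divide its output by $\prod_xH_x(0)$. This computes $R$ on an open set of coordinates with $O(S)$ operations. By Lemma~\ref{lm:cubic}, the third derivative of~$R$ has border rank $O(S)$ on that set. Its entries are polynomials, so the same bound holds at {\em every complex point}. We choose a tree and points, with all $q_x=0$, that expose matrix multiplication.

Let $k\ge2$ and $K=9k$. For $0\le t<k$, let $Q_t$ be the polynomial of degree less than~$K$ that equals 1 at $2k+t$ and 0 at the other integers of $[0,K)$. Build a {\em block} as follows.
\begin{enumerate}
\item Start with a balanced tree whose polynomial is $v=\sum_{0\le j<K}Y^{jK}$, a product of complex linear factors.
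\item For $t=0,\dots,k-1$, attach three $K$-clades in turn. The first and third act by multiplication and are at their base points. The second applies $1+\delta Q_t(J)$. This is possible for all small~$\delta$, including~0, by Lemma~\ref{lm:clade} and the inverse function theorem.
\item Apply a $K^2$-filter at its base point, and set $r=1$ at the top node.
\end{enumerate}
The block has $O(k^2)$ leaves and height~$O(k)$. If $g$ is the polynomial after step~2, then the block's reduced likelihood is $\sum_mZ(m)[Y^m]g$.

We differentiate in three directions. They move the last filter, the third clades, and the first clades, respectively. For this purpose adjoin $\epsilon_1,\epsilon_2,\epsilon_3$ with $\epsilon_i^2=0$, so that the mixed derivative is the coefficient of $\epsilon_1\epsilon_2\epsilon_3$. By Lemma~\ref{lm:clade}, the third and first clades of round~$t$ can be given the polynomials $1+\epsilon_2A_t$ and $1+\epsilon_3B_t$, where $A_t,B_t$ are defined by
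\[
\sum_{t'\ge t}A_{t'}=\sum_{0\le j<k}a_{tj}Y^{4k+j-t},\qquad
\sum_{t'\le t}B_{t'}=\sum_{0\le i<k}b_{it}Y^{2k+t-i}.
\]
The exponents in $A_t$ lie in $(3k,5k)$, and those in $B_t$ lie in $(k,3k)$. Likewise, we add $\epsilon_1u_m$ to $Z(m)$ for $m<K^2$, where $u$ is given by Lemma~\ref{lm:comb} for $K'=K$ and
\[
\Lambda(\op)=\sum_{0\le i,j<k}c_{ij}\,[Y^{6k+j}]\op Y^i .
\]
The three directions are linear in the matrices $(c_{ij})$, $(a_{tj})$ and $(b_{it})$.

Step~2 now applies an operator $\Pi_0+\epsilon_2\Pi_A+\epsilon_3\Pi_B+\epsilon_2\epsilon_3\Pi_{AB}$. All four parts raise exponents by less than~$K$, and the first three by less than~$5k$. Hence $g$ has degree less than~$K^2$. Its constant term is~1, because $Q_t(0)=0$. Moreover, $u_{jK+e}=0$ unless $e>5k$. The block's reduced likelihood is therefore
\[
1+\epsilon_1\epsilon_2\epsilon_3\Psi_\delta,\qquad \Psi_\delta=\sum_mu_m[Y^m]\Pi_{AB}v .
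\]

Let $\op$ be the coefficient of $\delta$ in $\Pi_{AB}$. Each of its terms contains one~$A$, one~$B$ and one $Q_t(J)$. So $\op$ has size $(K,K)$, and the coefficient of $\delta$ in $\Psi_\delta$ is $\Lambda(\op)$. Apply one such term to $Y^i$ with $i<k$. All exponents stay below~$K$. The factor $Q_t(J)$ can meet the exponent $2k+t$ only if $B$ has acted before it and $A$ has not. Thus
\[
\op Y^i=\sum_t\Bigl(\sum_{t'\ge t}A_{t'}\Bigr)Q_t(J)\Bigl(\sum_{t'\le t}B_{t'}\Bigr)Y^i
=\sum_{t,j}b_{it}a_{tj}Y^{6k+j},
\]
and $\Lambda(\op)$ is the form~\eqref{eq:mm}.

Join $s$ blocks by a balanced tree of nodes of type $(1,1,0)$. Their reduced likelihoods multiply, so the mixed derivative is a sum of $s$ copies of $\Psi_\delta$ in disjoint variables. This sum has border rank $O(S)$ for all small~$\delta$. The same is then true with $(\Psi_\delta-\Psi_0)/\delta$ in place of $\Psi_\delta$, and in the limit $\delta\to0$. Sch\"onhage's inequality gives $S=\Omega(sk^\omega)$.

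Finally, take $k=\lfloor c'h\rfloor$ for a small constant $c'>0$. Since $h\le\sqrt M$, we can fit $s=\Omega(M/k^2)$ blocks, with $s\ge1$, into $M$ leaves. Pad the tree to exactly $M$ leaves. Its height is $O(k+\log M)$, which is at most $h$ if $c'$ is small and $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:ov}]
We may assume $\epsilon\le\tau$. Let $w$ be a large constant integer, and consider dimension at most $N^{1/w^2}$. Append zero entries so that $d\ge2$ is a power of two. Write $X\lesssim X'$ if $X\le X'N^{O(1/w)}$ for large~$N$, with an absolute constant in the exponent.

{\em Rigid walks.} Let $\nu=\lceil N^{1/w}\rceil$. Give the members $a$ of the first list distinct integer labels $\bar a\in\{(1,0)\}\times[0,\nu)^w$. Give the members $b$ of the second list distinct integer labels $\bar b\in\{(0,1)\}\times[0,\nu)^w$. The {\em type} of a pair is $(|\bar a|^2,|\bar b|^2,\bar a\cdot\bar b)$. There are $\lesssim1$ types. We treat each occurring type separately, and discard the vectors whose labels have the wrong length.

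The {\em standard walk} $\mathbf y_0,\dots,\mathbf y_{2d}$ of a pair starts at $d\bar a$, alternately subtracts $\bar a$ and adds~$\bar b$, and ends at~$d\bar b$. Its points are nonzero and lie in the box $[0,d\nu)^{w+2}$. The numbers $n_i=|\mathbf y_i|^2$ depend only on the type.

We claim that no other walk has the same endpoints, the same step lengths and the same values~$n_i$. These lengths determine the angle at the origin between consecutive points. The standard walk turns monotonically from $\bar a$ to~$\bar b$, so the angles sum to the angle between $\bar a$ and~$\bar b$, which lies in $(0,\pi)$. Any such walk therefore attains equality in the triangle inequality on the unit sphere. Its directions lie at prescribed positions on the unique shortest arc between the endpoints, and the $n_i$ fix the points. This proves the claim.

{\em Walks as operators.} Let $\phi(\mathbf y)=\sum_{j=0}^{w+1}y_j(2d\nu)^j$, where the $y_j$ are the entries of~$\mathbf y$. This linear map separates integer points whose entries differ by less than~$2d\nu$. Put
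\[
B=2(2d\nu)^{w+2},\qquad s_i=2Bi(i+1),\qquad K=s_{2d}+(2d+1)B .
\]
Then $K\lesssim N$. For $1\le i\le2d$, let $Q_i$ be the polynomial of degree less than~$K$ that, on the integers of $[0,K)$, is the indicator of the numbers
\[
s_i+2\phi(\mathbf y)+\sigma .
\]
Here $\mathbf y$ ranges over the integer points of the box with $|\mathbf y|^2=n_i$, while $\sigma\in\{0,1\}$ for odd~$i$ and $\sigma=0$ for even~$i$. These numbers lie in $[s_i,s_i+B)$. For a member $c$ of the third list and $1\le k\le d$, define
\begin{align*}
A_{2k-1}&=\sum_aY^{4B(2k-1)-2\phi(\bar a)}\,(1-a_kc_kY),\\
A_{2k}&=\sum_bY^{8Bk+2\phi(\bar b)}\,(1+b_kY^{-1}).
\end{align*}
The exponents of $A_i$ differ from $4Bi=s_i-s_{i-1}$ by less than~$B$. Let $X_{2i-1}$ be multiplication by~$A_i$, let $X_{2i}=Q_i(J)$, and let $\ell=4d$. Summing over the pairs of our type, put
\[
\Lambda(\op)=\sum_{(a,b)}\bigl[Y^{s_{2d}+2\phi(d\bar b)}\bigr]\op Y^{2\phi(d\bar a)} .
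\]
We claim that
\begin{equation}\label{eq:count}
\Lambda(X_\ell\dotsm X_1)=\sum_{(a,b)}\prod_{k=1}^d(1-a_kb_kc_k),
\end{equation}
and that $\Lambda$ vanishes on the product of the $X_j$ in every other order.

Expand the product and follow the exponent of one term. In every order it starts in $[0,B)$, increases at each multiplication, and stays below~$K$. For a nonzero term the $Q_i$ must act in increasing order, with a multiplication before the first and between each two. There are only $2d$ multiplications, so each gap has exactly one. The sizes of the exponents force the one just before $Q_i$ to be~$A_i$. Hence only the stated order contributes.

In that order, parity shows that $Q_{2k}$ keeps the term with $Y^{-1}$ in $A_{2k}$ only together with the term with $Y$ in $A_{2k-1}$, and conversely. Since $\phi$ separates the points involved, the chosen labels form a walk with the prescribed lengths. By rigidity it is the standard walk of $(a,b)$, and that walk does pass every~$Q_i$. The two choices in round~$k$ have weights $1$ and $-a_kb_kc_k$. This proves~\eqref{eq:count}.

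{\em Sums from products.} Suppose that $U=1+\delta^iX+O(\delta^{i+1})$ and $U'=1+\delta^iX'+O(\delta^{i+1})$ are formal series of operators. Then
\[
U'U(U')^{-1}U^{-1}=1+\delta^{2i}(X'X-XX')+O(\delta^{2i+1}).
\]
Nest this identity along a balanced binary tree. We get a word with $\ell^2$ letters $(1+\delta X_j)^{\pm1}$ that equals $1+\delta^\ell\mathcal C_c+O(\delta^{\ell+1})$. Here $\mathcal C_c$ is $X_\ell\dotsm X_1$ plus signed products in other orders. Replace each inverse letter by $\sum_{i\le\ell}(-\delta X_j)^i$. Every letter is now a polynomial in $Y$ or in~$J$, of degree at most~$\ell K$, and is congruent to~1 modulo~$\delta$.

Split the third list into batches of at most $\lceil N^{2\tau}\rceil$ vectors. The product of the words for one batch is
\[
\Pi=1+\delta^\ell\op+O(\delta^{\ell+1}),\qquad\op=\sum_c\mathcal C_c .
\]
By \eqref{eq:count}, $\Lambda(\op)$ counts the orthogonal triples for this type and batch. The operator $\op$ has size $(K,K')$ with $K'=2dK$. Take $v$ and $u$ from Lemma~\ref{lm:comb}, and interpolate a polynomial $U$ of degree less than $KK'$ with $U(i)=u_i$. Since $\Lambda$ vanishes on the identity,
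\begin{equation}\label{eq:extract}
\sum_{i,j\in\{0,1\}}(-1)^{i+j}\Bigl(\bigl(1+i\delta U(J)\bigr)\,\Pi\,(1+j\delta v)\Bigr)\Big|_{Y=1}
=\delta^{\ell+2}\Lambda(\op)+O(\delta^{\ell+3}).
\end{equation}

{\em The phylogeny.} By Lemmas \ref{lm:join} and~\ref{lm:clade}, each of the four terms in~\eqref{eq:extract} is, up to its sign and modulo~$\delta^{\ell+3}$, the reduced likelihood of a tree with coordinates in $\mathbb Q[\delta]$. Use one clade for the initial polynomial, one for each letter, and one for the final operator, and set $r=1$ at the top. As $\tau\le1/2$, the tree has $\lesssim N^{2\tau}K+K^2\lesssim N^2$ leaves. Its height is $\lesssim N^{2\tau}$. The tree and its coordinates are found in $t\lesssim N^2$ steps. Pad the tree to $M=N^{2+O(1/(w\tau))}$ leaves, where $M\ge t$ is chosen so that the height is at most~$M^\tau$.

It remains to read off $\Lambda(\op)$ from real evaluations. The coefficients of the coordinates result from at most $M$ rational operations on integers of $O(\log N)$ bits, so their absolute values are at most $2^{2^{O(M)}}$. The polynomial~$R$ is a sum of monomials of degree $M^{O(1)}$, one for each way of partitioning the leaves and assigning a common ancestor to each part. There are at most $(Mn)^M$ of these. Choose $\delta=2^{-2^{C'M}}$ for a large constant~$C'$, which takes $O(M)$ squarings. The alternating sum of the four reduced likelihoods then differs from $\delta^{\ell+2}\Lambda(\op)$ by less than $\delta^{\ell+2}/4$.

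Add to each variable coordinate an independent uniform number from $[0,\delta^{\ell+4}]$. By the same bounds, this changes the sum by less than $\delta^{\ell+2}/4$. Run the map of Lemma~\ref{lm:free}, followed by the assumed program. This composition is valid on an open set, so its divisors are nonzero rational functions and its output is identically~$R$. With probability~1 no division by zero occurs. A comparison with $\delta^{\ell+2}/2$ now decides whether $\Lambda(\op)>0$.

There are $\lesssim N^{1-2\tau}$ combinations of a type and a batch. Each takes $O(M^{1+\tau-\epsilon})$ time, for a total of $N^{3-2\epsilon+O(1/(w\tau))}$. For large $w$ the theorem holds with $\eta=\min(\epsilon,1/w^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:positive}]
Assume $c_N>0$. The nodes with $M_x\ge N$ form a subtree~$T'$ containing the root. Link each inner node of~$T'$ to a child of greatest height in~$T'$. This partitions $T'$ into downward paths. Each path $\pi$ ends at a leaf $b_\pi$ of~$T'$, and we put $N_\pi=M_{b_\pi}\ge N$. The paths with at least three nodes contain at least $c_N$ nodes in total.

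We first isolate one factor for each path. At every node $x\notin T'$, set one variable $H_x(k)$ to~1 and the others to~0. Choose $k=\Phi(x)$ if $x$ is a leaf outside all the subtrees $T_{b_\pi}$, and $k=0$ otherwise. Let $d_\pi$ be one plus the depth of the top node of~$\pi$. For $x\in\pi$, multiply $H_x(k)$ by $t^{kd_\pi}$, and take the leading coefficient of $L$ in~$t$. A positive program has no cancellation, so it yields a positive program for this coefficient with no additional products of nonconstant values.

In \eqref{eq:L}, every factor $F_x$ with $x\in T'$ must now supply at least one variable, and only variables from the subtrees $T_{b_\pi}$ are available. A variable of $T_{b_\pi}$ occurs in such an $F_x$ only if $x$ is on~$\pi$ or on a path with smaller~$d$. So the exponent of $t$ is at most $\sum_\pi d_\pi N_\pi$. Equality holds exactly when each factor supplies a single variable, from the subtree at the end of its own path. In those variables, the linear part of $F_x$ is a positive multiple of that of $F_{b_\pi}$, which has positive coefficients. After rescaling the variables and the output, the leading coefficient is therefore
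\[
f=\prod_\pi\ \sum_{\substack{(k_x)_{x\in\pi}\\ \sum k_x=N_\pi}}\ \prod_{x\in\pi}H_x(k_x).
\]

Give $H_x(k)$ the {\em $\pi$-weight} $k$ if $x\in\pi$, and 0 otherwise. Delete all zero or unused values from the program for~$f$. Each remaining value, times a suitable monomial, has all its monomials among those of~$f$. It is thus homogeneous in every $\pi$-weight, of weight at most~$N_\pi$.

Fix a path $\pi$ with $m\ge3$ nodes, and integers $0<a<b<c$ with sum~$N_\pi$. On $\pi$, set $H_x(0)=1$, keep the three families $H_x(a)$, $H_x(b)$, $H_x(c)$, and set the other variables to~0. On every other path~$\pi'$, set $H_{b_{\pi'}}(N_{\pi'})=1$, set $H_x(0)=1$ for $x\ne b_{\pi'}$, and set the other variables to~0. By homogeneity, the linear part of any value lies in a single family. Call a product {\em mixed} if its operands have nonzero linear parts in different families.

The part of the output that is linear in each family is
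\[
\sum_{x,y,z\in\pi\text{ distinct}}H_x(a)H_y(b)H_z(c).
\]
By the induction in the proof of Lemma~\ref{lm:cubic}, it is a sum of terms of rank at most one, one for each mixed product. Set every $H_z(c)=1$. The resulting matrix has zeros on the diagonal and $m-2$ elsewhere, and so has rank~$m$. There are therefore at least $m$ mixed products.

The operands of a mixed product have two different $\pi$-weights from $\{a,b,c\}$. For every other path~$\pi'$, their $\pi'$-weights are $0$ or~$N_{\pi'}$, since they remain nonzero after the substitution. The weights of the operands thus determine both $\pi$ and $\{a,b,c\}$. No product is counted twice, and the total is at least $c_N\varpi(N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
Placing all $M$ genes at a deepest leaf gives $c_M=h-1$, which proves the first claim. For the second, let $S$ be the length of a positive program. It reads a variable at every node, so $n=O(S)$. A node has at most four grandchildren, and Theorem~\ref{tm:positive} gives $c_N=O(S/N^2)$ for $N\ge6$. Hence
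\[
\sum_{y\text{ of depth}\ge2}M_y^2\le\sum_{N=1}^M4(2N-1)c_N=O(n+S\log M).
\]
If no leaf is a child of the root, one of the four nodes of depth~2 has $M_y\ge M/4$. The three nodes of smaller depth then change the sum by at most a constant factor, and $\sum_x(M_x+1)^2=O(S\log M)$.
\end{proof}

\section{Scope of the bounds}
All the bounds concern exact evaluation. Theorems \ref{tm:omega} and~\ref{tm:ov} assume correctness only for genuine models, but their proofs continue a polynomial identity to coordinates with no probabilistic meaning. They do not restrict numerical approximation. For heights above~$\sqrt M$, they give only the bound inherited from height~$\sqrt M$. Theorem~\ref{tm:positive} needs arbitrary distributions~$H_x$, and does not cover a subtraction-free algorithm that exploits their Poisson or negative binomial form.

\end{document}
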